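# The Oracle Cost of QPAC-Learning Affine Functions under Each Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a black-box quantum example oracle and its inverse are needed to learn an affine Boolean function of $n$ variables, with error $\epsilon\le 1/8$ and constant confidence, under any given product distribution. The answer is an explicit function of the biases, tight up to constant factors in the number of calls and in $\epsilon$. It also holds for parities when no variable is biased towards $1$. A learner that is given a sufficient budget of calls, but not the distribution, attains it up to an additive $O(\log n)$. For the random distributions on which Pham Ngoc, Tuckey and Wiklicky test their tunable networks, parities typically cost $\Theta(\min\{n,\,n^{2/3}\epsilon^{-1/6}\})$ calls, whereas their sampling scheme needs $\Omega(n)$ with any update rule. Only oracle calls are counted, not gates.

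## 1 Introduction

In quantum probably approximately correct (QPAC) learning, an oracle prepares a superposition of labelled examples. When the oracle can be reversed, rare examples can be amplified. Pham Ngoc, Tuckey and Wiklicky [1] use this idea to tune a network of controlled $\mathbf X$ gates, and test it on parities under product distributions generated by random rotations. Charging one call per measured circuit, they count $O(\delta^{-2}\epsilon^{-1/2})$ calls per update and suggest a reduction to $O(\delta^{-2}\ln(1/\epsilon))$. They also observe that the number of updates hardly grows for $n\le 8$.

How few calls could any learner make on such a distribution? Worst-case lower bounds do not say, because they choose their own distribution. Results for bounded bias do not apply either, because random rotations produce variables that are almost constant.

In this paper we answer the question for each product distribution separately. The lower bound holds even for learners that know the distribution. The matching learner amplifies all the qubits of an unknown product state at once, at a cost equal to the Euclidean norm of the individual costs. We then evaluate both bounds on the distributions of [1].

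## 2 Related Works

Let $\mathbb B=\{0,1\}$. For a concept $c:\mathbb B^n\to\mathbb B$ and a distribution $D$, the quantum example of Bshouty and Jackson [2] is
$$|\Psi(c,D)\rangle=\sum_x\sqrt{D(x)}\,|x\rangle|c(x)\rangle .$$
The error of a hypothesis $h$ is $err_D(h,c)=P_{x\sim D}(h(x)\ne c(x))$.

As in [1, 4], the oracle $\mathbf{EX}$ is a unitary with $\mathbf{EX}|0\rangle=|\Psi(c,D)\rangle$. It is a black box: the learner must succeed for every such unitary. A *call* is one use of $\mathbf{EX}$ or $\mathbf{EX}^{-1}$, possibly controlled. All other operations are free.

For VC dimension $d$ and constant confidence, the worst case over distributions costs $\Theta(d/\epsilon)$ copies of the example [3]. Salmon, Strelchuk and Gur [4] showed that it costs $\Omega(d/\sqrt\epsilon)$ calls, and that this is tight up to a factor $\log^9(1/\epsilon)$. The inverse is necessary for this gain when the oracle may act on an arbitrarily large space [5]. Tight worst-case bounds with the same $1/\sqrt\epsilon$ scaling are known for the abelian state hidden subgroup problem [6].

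For specific distributions, parities can be learnt from $O(1)$ uniform quantum examples [7]. Using the biased Fourier transform of [9], Caro [8] learns them from $O(\log n)$ copies under product distributions of bounded bias, and proves an $\Omega(\log n)$ copy bound for large bias. We know of no earlier matching bounds on the number of calls for an arbitrary given product distribution.

Our tools come from the adversary method. The lower bound is a negative-weight adversary argument [11], diagonalised by symmetry as in [12]. The upper bound solves a state conversion problem [13, 14], and turns the solution into an algorithm with the catalyst construction of Belovs and Yolcu [15], which we reproduce. Our contributions are the potential function of Section 6, the one-qubit identity (2) with its tensorisation and its two solutions, and the resulting learner.

Euclidean sums of costs also occur in variable-time search [16]. There, not knowing the costs forces a super-constant overhead [17]. No such overhead arises in Lemma 4.1.

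## 3 Product Distributions in the QPAC-Learning Framework

Let $\mathcal C_p$ be the class of parities $c_s(x)=s\cdot x$, and let $\mathcal C_a$ be the class of affine functions $s\cdot x\oplus b$. The latter are the functions expressed by tunable networks whose gates have at most one control.

Let $T(\mathcal C,D,\epsilon)$ be the least number of calls with which a learner that knows $D$ achieves error at most $\epsilon$, with probability at least $2/3$, for every $c\in\mathcal C$. The hypothesis may be any Boolean function.

For a product distribution $D$, write
$$p_i=P(x_i=1),\qquad q_i=\min(p_i,1-p_i),\qquad r_i=1-2q_i .$$
For $\epsilon>0$, let $N(D,\epsilon)$ be the least integer $N\ge1$ such that
$$\sum_{i=1}^n r_i^N\,\frac{q_i}{\epsilon+q_i^2N^2}\le 1. \tag{1}$$
The left-hand side is non-increasing in $N$.

**Theorem 3.1.** *For every product distribution $D$ and every $0<\epsilon\le1/8$,*
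$$\frac{N(D,10^5\epsilon)-1}{4000}\;\le\;T(\mathcal C_a,D,\epsilon)\;\le\;O\big(N(D,10^{-4}\epsilon)\big).$$
*The upper bound also holds for $\mathcal C_p$. So does the lower bound if $p_i\le 1/2$ for all $i$.*

**Theorem 3.2.** *Let $\mathcal C$ be $\mathcal C_p$ or $\mathcal C_a$. There is a learner that is given only $n$, $0<\epsilon\le 1/8$ and an integer $N$, and makes $O(N+\log n)$ calls. For every $c\in\mathcal C$ and every product distribution with $N(D,10^{-4}\epsilon)\le N$, it outputs $h\in\mathcal C$ with $err_D(h,c)\le\epsilon$ with probability at least $9/10$.*

All implied constants are absolute. The following cases illustrate (1) for $\epsilon\le1/2$.

| Distribution | $N(D,\epsilon)$ |
|---|---|
| uniform | $1$ |
| all $q_i=q\le1/4$, with $nq\ge2$ | $\Theta(\ln(nq)/q)$ |
| all $q_i=q\le1/4$, with $2\epsilon\le nq\le2$ | $\Theta(\sqrt{n/q})$ |
| any product distribution | at most $\lceil n/(2\sqrt\epsilon)\rceil$ |

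Our learner first removes the label. Put $|\psi_\alpha\rangle=\cos\alpha|0\rangle+\sin\alpha|1\rangle$. For $c(x)=s\cdot x\oplus b$, the component of $|\Psi(c,D)\rangle|+\rangle$ whose last two qubits are $|-\rangle|1\rangle$ equals $\frac12(-1)^b|\psi_{\boldsymbol\alpha}\rangle|-\rangle|1\rangle$, where
$$|\psi_{\boldsymbol\alpha}\rangle=\bigotimes_i|\psi_{\alpha_i}\rangle,\qquad \cos\alpha_i=\sqrt{1-p_i},\quad\sin\alpha_i=(-1)^{s_i}\sqrt{p_i}.$$
Its amplitude is exactly $1/2$, so one round of amplitude amplification [10] isolates it. Thus three calls prepare $|\psi_{\boldsymbol\alpha}\rangle$, and six calls implement a controlled reflection
$$R_{\boldsymbol\alpha}=2|\psi_{\boldsymbol\alpha}\rangle\langle\psi_{\boldsymbol\alpha}|-\mathbf I .$$
The same is true after known Pauli gates are applied to some of the qubits.

## 4 Tuning Algorithm

A *gadget* consists of a set of angles, a unit vector $v_\alpha$ and a vector $\eta_\alpha$ in a real Hilbert space for each angle $\alpha$ of the set, and a measurement on that space with finitely many outcomes. We require, for all $\alpha,\beta$ in the set,
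$$\cos(\alpha-\beta)\big(1-\langle v_\alpha,v_\beta\rangle\big)=\sin(\alpha-\beta)\big(\langle\eta_\alpha,v_\beta\rangle-\langle v_\alpha,\eta_\beta\rangle\big). \tag{2}$$
The *output* of the gadget at $\alpha$ is the result of measuring $v_\alpha$, and its *load* is $\|\eta_\alpha\|^2$. A qubit that we wish to ignore receives the trivial gadget, with constant $v_\alpha$ and $\eta_\alpha=0$.

**Lemma 4.1.** *Fix a gadget for each qubit and a budget $B\ge1$. There is an algorithm that uses one copy of $|\psi_{\boldsymbol\alpha}\rangle$ and $O(B)$ controlled reflections $R_{\boldsymbol\alpha}$, and does not otherwise depend on $\boldsymbol\alpha$, with the following guarantee. If each $\alpha_i$ lies in the set of its gadget and the total load is at most $B^2$, it samples the $n$ independent outputs to within total variation distance $1/100$.*

*Proof.* Consider one qubit. Let $e$ be a new unit vector, orthogonal to the space of the gadget, and let $\psi_\alpha^\perp=\sin\alpha|0\rangle-\cos\alpha|1\rangle$. Define
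$$\chi_\alpha(t)=\psi_\alpha\otimes\big(\sqrt{1-t}\,e+\sqrt t\,v_\alpha\big)\quad(0\le t\le 1),\qquad u_\alpha(t)=\psi_\alpha^\perp\otimes\eta_\alpha/\sqrt t\quad(0<t\le1).$$
Since $\langle\psi_\alpha^\perp,\psi_\beta\rangle=\sin(\alpha-\beta)$, identity (2) says that
$$-\tfrac{d}{dt}\langle\chi_\alpha,\chi_\beta\rangle=\langle u_\alpha,\chi_\beta\rangle+\langle\chi_\alpha,u_\beta\rangle .$$

Now set $V_{\boldsymbol\alpha}=\bigotimes_i\chi_{\alpha_i}$. Let $U_{\boldsymbol\alpha}$ be the sum over $i$ of this product with its $i$-th factor replaced by $u_{\alpha_i}$. The product rule gives
$$-\tfrac d{dt}\langle V_{\boldsymbol\alpha},V_{\boldsymbol\beta}\rangle=\langle U_{\boldsymbol\alpha},V_{\boldsymbol\beta}\rangle+\langle V_{\boldsymbol\alpha},U_{\boldsymbol\beta}\rangle. \tag{3}$$
Because $\psi_\alpha^\perp\perp\psi_\alpha$, the $n$ terms of $U_{\boldsymbol\alpha}$ are mutually orthogonal, so $\|U_{\boldsymbol\alpha}(t)\|^2\le B^2/t$. For the same reason, $R_{\boldsymbol\alpha}$ fixes $V_{\boldsymbol\alpha}$ and negates $U_{\boldsymbol\alpha}$.

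With $\mu(t)^2=B/(2\sqrt t)$, regard
$$z_{\boldsymbol\alpha}(t)=\mu(t)V_{\boldsymbol\alpha}(t)+\frac{U_{\boldsymbol\alpha}(t)}{2\mu(t)}$$
as a vector in $L^2$ over $t\in(0,1)$. Then $\|z_{\boldsymbol\alpha}\|^2\le\int_0^1Bt^{-1/2}dt=2B$. Integrating (3) gives
$$\langle V_{\boldsymbol\alpha}(0),V_{\boldsymbol\beta}(0)\rangle-\langle V_{\boldsymbol\alpha}(1),V_{\boldsymbol\beta}(1)\rangle=\langle z_{\boldsymbol\alpha},z_{\boldsymbol\beta}\rangle-\langle R_{\boldsymbol\alpha}z_{\boldsymbol\alpha},R_{\boldsymbol\beta}z_{\boldsymbol\beta}\rangle .$$

Restrict for now to a finite set of admissible $\boldsymbol\alpha$, so that all spaces may be taken finite-dimensional. The last equation is an equality of Gram matrices. Hence there is a unitary $\mathbf W$, independent of $\boldsymbol\alpha$, with
$$\mathbf W\big(V_{\boldsymbol\alpha}(0)\oplus R_{\boldsymbol\alpha}z_{\boldsymbol\alpha}\big)=V_{\boldsymbol\alpha}(1)\oplus z_{\boldsymbol\alpha}.$$

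Following [15], use $M$ summands for $V$ and one for $z$. Step $j$ applies $R_{\boldsymbol\alpha}$ to the last summand, and then $\mathbf W$ to the $j$-th and last summands. The $M$ steps perform
$$M^{-1/2}\big(V_{\boldsymbol\alpha}(0)^{\oplus M}\oplus z_{\boldsymbol\alpha}\big)\longmapsto M^{-1/2}\big(V_{\boldsymbol\alpha}(1)^{\oplus M}\oplus z_{\boldsymbol\alpha}\big).$$
Run them instead on $M^{-1/2}V_{\boldsymbol\alpha}(0)^{\oplus M}\oplus0$, which can be prepared from one copy of $\psi_{\boldsymbol\alpha}$. The result is within $2\sqrt{2B/M}$ of $M^{-1/2}V_{\boldsymbol\alpha}(1)^{\oplus M}\oplus0$. For $M=\lceil320000B\rceil$ this distance is at most $1/200$. As $V_{\boldsymbol\alpha}(1)=\psi_{\boldsymbol\alpha}\otimes\bigotimes_iv_{\alpha_i}$, it remains to measure.

Finally, $M$ does not depend on the finite set. The pairs formed by $\psi_{\boldsymbol\alpha}$ and the desired output distribution make up a bounded subset of a finite-dimensional space. The algorithm's output is $O(M)$-Lipschitz in $\psi_{\boldsymbol\alpha}$. A sufficiently fine finite net of admissible $\boldsymbol\alpha$ therefore serves all of them, with additional error $1/200$. ∎

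The first gadget multiplies the odds of observing $1$ by $\gamma^{-2}$. Its load vanishes when the qubit is constant.

**Lemma 4.2.** *Let $0<\gamma\le1$ and $\Delta_\alpha=\sin^2\alpha+\gamma^2\cos^2\alpha$. There is a gadget, defined on all angles, whose output is two independent bits, each equal to $1$ with probability $\sin^2\alpha/\Delta_\alpha$. Its load is at most $2\sin^2\alpha/\Delta_\alpha^2$.*

*Proof.* Take
$$v_\alpha=\frac{(\gamma\cos\alpha|0\rangle+\sin\alpha|1\rangle)^{\otimes2}}{\Delta_\alpha},\qquad\eta_\alpha=\frac{\sin\alpha\cos\alpha}{\Delta_\alpha}\big(|00\rangle-\gamma^2|11\rangle\big),$$
and measure in the computational basis. Then
$$1-\langle v_\alpha,v_\beta\rangle=\frac{\gamma^2\sin^2(\alpha-\beta)}{\Delta_\alpha\Delta_\beta},\qquad\langle\eta_\alpha,v_\beta\rangle=\frac{\gamma^2\sin2\alpha\cos2\beta}{2\Delta_\alpha\Delta_\beta}.$$
Identity (2) follows from $\sin(2\alpha-2\beta)=2\sin(\alpha-\beta)\cos(\alpha-\beta)$. ∎

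The second gadget finds a sign without knowing the magnitude. It can be made cheap for the sign that we expect.

**Lemma 4.3.** *Let $0<\lambda\le1$. There is a gadget, defined on the angles with $\sin\alpha\cos\alpha\neq0$, whose output is the sign of $\tan\alpha$. Its load is at most $\Lambda/(8\sin^2\alpha\cos^2\alpha)$, where $\Lambda=\lambda$ if the sign is positive and $\Lambda=\lambda^{-2}$ otherwise.*

*Proof.* For $a>0$ let $k_a(y)=2a\sqrt y\,e^{-ay}\in L^2(0,\infty)$, so that $\langle k_a,k_b\rangle=4ab/(a+b)^2$. Let $H$ be the closed span of these unit vectors. Define
$$m(a,a')=\int_0^1\frac{k_{\ell(u)}}{4\ell(u)}\,du,\qquad \ell(u)=(1-u)a+ua'.$$
Direct integration gives the first relation below, and Cauchy–Schwarz gives the second:
$$\langle m(a,a'),k_b\rangle=\frac b{(b+a)(b+a')},\qquad\|m(a,a')\|\le\frac1{4\sqrt{aa'}}.$$

We index vectors by $\tau=\tan\alpha$ and work in $\mathbb R\oplus H\oplus H$. For $a>0$ put
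$$v_a=\big(\sqrt{1-\lambda},\ \sqrt\lambda\,k_a,\ 0\big),\qquad \xi_a=\big(0,\ -\sqrt\lambda\,m(a,a),\ m(a,a/\lambda)\big),$$
$$v_{-a}=(0,\ 0,\ k_a),\qquad \xi_{-a}=\big(0,\ -m(a,\lambda a)/\sqrt\lambda,\ m(a,a)\big).$$
Testing whether $v_\tau$ lies in the third summand reveals the sign. Also $\|\xi_\tau\|^2\le\Lambda/(8\tau^2)$. We claim that
$$1-\langle v_\tau,v_\sigma\rangle=(\tau-\sigma)\big(\langle\xi_\tau,v_\sigma\rangle-\langle v_\tau,\xi_\sigma\rangle\big). \tag{4}$$
Both sides are symmetric in $\tau$ and $\sigma$, so there are three cases, with $a,b>0$.

- For $(\tau,\sigma)=(a,b)$, both sides equal $\lambda(a-b)^2/(a+b)^2$.
- For $(\tau,\sigma)=(-a,-b)$, both sides equal $(a-b)^2/(a+b)^2$.
- For $(\tau,\sigma)=(a,-b)$, the left side is $1$ and the right side is
$$(a+b)\left(\frac{\lambda b}{(a+b)(a+\lambda b)}+\frac a{(a+b)(a+\lambda b)}\right)=1 .$$

The map $k_a\mapsto k_{1/a}$ preserves inner products. It therefore induces an orthogonal involution $\iota$ with $\iota v_\tau=v_{1/\tau}$. Applying (4) at $(1/\tau,1/\sigma)$ gives
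$$\tau\sigma\big(1-\langle v_\tau,v_\sigma\rangle\big)=-(\tau-\sigma)\big(\langle\iota\xi_{1/\tau},v_\sigma\rangle-\langle v_\tau,\iota\xi_{1/\sigma}\rangle\big).$$
Add this to (4), with $\sigma=\tan\beta$, and multiply by $\cos\alpha\cos\beta$. This yields (2) with $\eta_\tau=\xi_\tau-\iota\xi_{1/\tau}$. Finally,
$$\|\eta_\tau\|\le\sqrt{\Lambda/8}\,\big(|\tau|^{-1}+|\tau|\big)=\frac{\sqrt{\Lambda/8}}{|\sin\alpha\cos\alpha|}.\qquad∎$$

The learner guesses each coefficient from copies of $\psi_{\boldsymbol\alpha}$, selects the variables that matter, and then corrects the guesses for those variables.

**Algorithm 1 (Tuning Algorithm).** Given $\epsilon$ and $N$, set $\epsilon_0=10^{-4}\epsilon$, $K=24N$ and $\gamma^2=\sqrt{\epsilon_0}/N$.

1. Measure $K$ copies of $\psi_{\boldsymbol\alpha}$ in the $\mathbf X$ basis. Let $Y_i$ be the sum of the $\pm1$ outcomes on qubit $i$. Set $t_i=1$ if $Y_i<0$, and $t_i=0$ otherwise. Set $\lambda_i=\exp(-Y_i^2/(8K))$.
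2. Measure $K$ more copies in the computational basis. If both values occur at least twice on qubit $i$, put $i$ in a set $F$. Otherwise call $i$ *quiet*.
3. Apply $\mathbf X$ to the quiet qubits whose majority value was $1$. Run Lemma 4.1 twice, with budget $40N$ and the gadget of Lemma 4.2 on the quiet qubits. Add $i$ to $F$ if at least two of its first three output bits are $1$.
4. Starting again from $\psi_{\boldsymbol\alpha}$, apply $\mathbf Z^{t_i}$ to each qubit. Run Lemma 4.1 with budget $18K$ and, on each $i\in F$, the gadget of Lemma 4.3 with parameter $\lambda_i$. Flip $t_i$ when the reported sign is negative.
5. Measure one example $(x,c(x))$. Tune the network to any $h\in\mathcal C$ that has coefficient $t_i$ for every $i\in F$ and satisfies $h(x)=c(x)$. If there is none, output $0$.

## 5 Proof and Analysis of the Algorithm

Algorithm 1 makes $O(N)$ calls. To prove Theorem 3.2, first increase $N$, if necessary, so that $N\ge2\ln(4n)$. Put
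$$w_i=\frac{q_i}{\epsilon_0+q_i^2N^2},\qquad\omega_i=e^{-3Nq_i}w_i,$$
and note that $q_i\le N^2w_i$.

If $q_i\le1/4$, then $e^{-3q_i}\le r_i$. If $q_i>1/4$, then $\omega_i\le4e^{-3N/4}\le1/n$. So (1) gives
$$\sum_i\omega_i\le2. \tag{5}$$

We analyse the ideal process in which Steps 3 and 4 return exact outputs of the gadgets, whatever the loads. In this process a variable with $q_i=0$ has no load, never enters $F$ and causes no error. We omit such variables.

**Step 2.** Call a quiet variable *misled* if its majority value is its less likely value, with ties in likelihood broken in advance. Variable $i$ is misled with probability at most
$$Kq_i^{K-1}\le K2^{2-K}N^2e^{3N/2}\omega_i .$$
By (5), the probability that any variable is misled is below $1/100$. In the rest of the analysis, sums are over the variables that are not misled.

If $i$ is quiet and not misled, one half of the $K$ samples avoids its less likely value. This has probability at most $2(1-q_i)^{K/2}\le2e^{-3Nq_i}$. The probability that $i$ enters $F$ in Step 2 is at most $\min(1,K^2q_i^2)\le2K^2q_iw_i$.

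**Step 3.** A quiet variable that is not misled now has $\sin^2\alpha=q_i$ and $\Delta_\alpha\ge\max(q_i,\gamma^2)$. Hence
$$\frac{q_i}{\Delta_\alpha^2}\le\frac{2q_i}{q_i^2+\gamma^4}=2N^2w_i .$$
This has three consequences.

- Its load is at most $4N^2w_i$.
- It enters $F$ with probability at most $3q_i^2/\Delta_\alpha^2\le6N^2q_iw_i$.
- It stays outside $F$ with probability at most $3\gamma^4/\Delta_\alpha^2\le6\epsilon_0w_i/q_i$.

The expected total load is at most $8N^2\sum_i\omega_i\le16N^2$. By Markov's inequality it exceeds $(40N)^2$ with probability at most $1/100$. Combining the two steps also gives
$$\mathbb E\sum_{i\notin F}q_i\le24\epsilon_0,\qquad P(i\in F\text{ and }i\text{ is not misled})\le3K^2q_iw_i. \tag{6}$$

**Step 4.** The sign on qubit $i$ is positive exactly when the guess $t_i$ equals $s_i$. The load is at most $\Lambda_i/(4q_i)$, where $\Lambda_i=\lambda_i$ for a right guess and $\Lambda_i=\lambda_i^{-2}$ for a wrong one.

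Let $\bar Y_i=\mathbb EY_i=K\sin2\alpha_i$, so that $\bar Y_i^2\ge2K^2q_i$. We always have $Y_i^2+(Y_i-\bar Y_i)^2\ge\bar Y_i^2/2$. For a wrong guess $Y_i\bar Y_i\le0$, so $Y_i^2\le(Y_i-\bar Y_i)^2-\bar Y_i^2$. In both cases,
$$\Lambda_i\le\exp\left(\frac{(Y_i-\bar Y_i)^2}{4K}-\frac{\bar Y_i^2}{16K}\right).$$

Hoeffding's lemma gives $\mathbb Ee^{u(Y_i-\bar Y_i)}\le e^{Ku^2/2}$. Averaging over a centred Gaussian $u$ of variance $1/(2K)$ gives $\mathbb Ee^{(Y_i-\bar Y_i)^2/(4K)}\le\sqrt2$. Therefore
$$\mathbb E\Lambda_i\le\sqrt2\,e^{-3Nq_i}.$$

Step 1 is independent of Steps 2 and 3. By (5) and (6), the expected total load is at most $\frac{3\sqrt2}4K^2\sum_i\omega_i\le3K^2$. It exceeds $(18K)^2$ with probability below $1/100$. After this step, $t_i=s_i$ for every $i\in F$.

**Step 5.** A suitable $h$ exists, since $c$ is one. The function $h\oplus c$ depends only on the variables outside $F$ and vanishes at $x$. So $h$ can err on a fresh input $x'$ only if $x'_i\ne x_i$ for some $i\notin F$.

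When no variable is misled, the error is thus at most $\sum_{i\notin F}P_{x'}(x_i'\ne x_i)$. By (6), this sum has expectation at most $48\epsilon_0$. It exceeds $\epsilon$ with probability below $1/100$.

We have excluded four events, each of probability at most $1/100$. The three uses of Lemma 4.1 add at most $3/100$. This proves Theorem 3.2. ∎

**Upper bound of Theorem 3.1.** The assumption $N\ge2\ln(4n)$ was used only for the variables with $q_i>1/4$. A learner that knows $D$ puts these variables in $F$, keeps their guesses from Step 1, and gives them the trivial gadget. Then (5) holds for the other variables without the assumption.

The two outcome probabilities of the $\mathbf X$ measurement have product $r_i^2/4$. By the Chernoff bound, a guess is therefore wrong with probability at most $r_i^K$. When $q_i>1/4$ we have $r_i\le1/2$ and $4N^2w_i\ge1$, so
$$\sum_{q_i>1/4}r_i^K\le2^{-23N}\,4N^2\sum_ir_i^Nw_i<\frac1{100}.$$
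Thus $O(N)$ calls suffice with $N=N(D,\epsilon_0)$. ∎

For confidence $1-\delta$, run either learner $O(\log(1/\delta))$ times with accuracy $\epsilon/4$ and output the pointwise majority, which need not lie in $\mathcal C$. With probability $1-\delta$, at least three quarters of the runs succeed. Wherever the majority errs, at least a quarter of all runs are then successful runs that err, so the error is at most $\epsilon$.

## 6 Proof of the Lower Bound

Let $L=\{i:p_i\le1/2\}$. For a set $J\subseteq L$, we use the parities $c_s$ with $s\in\mathbb B^J$.

Let $O_s|x\rangle|b\rangle=|x\rangle|b\oplus c_s(x)\rangle$. Let $|\nu\rangle$ be the normalisation of $|0\rangle+|\Psi(c_0,D)\rangle$, and let $P_\nu=|\nu\rangle\langle\nu|$. Then
$$\mathbf{EX}_s=O_s(2P_\nu-\mathbf I)O_s$$
is a valid oracle for $c_s$ and is its own inverse.

Defer the learner's measurements, and keep $s$ in an extra register in uniform superposition. Label the Hadamard basis of this register by $y\in\mathbb B^J$, so that initially $y=0$. A function $f:\mathbb B^J\to\mathbb R$ defines an observable that is diagonal in this basis. In particular, $(-1)^{y_i}$ is the operator that flips $s_i$.

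**Lemma 6.1.** *One call changes the expectation of $f$ by at most*
$$\|\nabla f\|:=\max_y\Big(\mathbb E_{x\sim D}\big(f(y\oplus x_J)-f(y)\big)^2\Big)^{1/2}.$$
*The learner's other operations do not change it.*

*Proof.* The other operations commute with $f$. Let $O=\sum_sO_s\otimes|s\rangle\langle s|$. Then $OfO=\sum_yG_y\otimes|y\rangle\langle y|$, where $G_y$ multiplies $|x\rangle|+\rangle$ by $f(y)$ and $|x\rangle|-\rangle$ by $f(y\oplus x_J)$.

The change caused by a call, controlled or not, is at most the norm of its commutator with $f$. This norm is
$$2\max_y\|[P_\nu,G_y]\|=2\max_y\|(\mathbf I-P_\nu)G_y\nu\|\le2\max_y\|(G_y-f(y))\nu\| .$$
The operator $G_y-f(y)$ annihilates $|0\rangle$. It sends $|\Psi(c_0,D)\rangle$ to a vector of norm at most $\|\nabla f\|/\sqrt2$. The normalising factor of $\nu$ is at most $1/\sqrt2$, which gives the bound. ∎

**Lemma 6.2.** *Let $0<\epsilon\le1/8$, let $N\ge1$ be an integer, and put $w_i=q_i/(10^5\epsilon+q_i^2N^2)$. If $\sum_{i\in L}r_i^Nw_i>1$, then $T(\mathcal C_p,D,\epsilon)\ge N/4000$.*

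*Proof.* Consider a successful learner that makes $T$ calls. The set $J$ will be chosen below. From the output $h$, compute $t\in\mathbb B^J$ minimising $err_D(h,c_t)$. If $err_D(h,c_s)\le\epsilon$, then
$$2\epsilon\ge err_D(c_t,c_s)=\frac12\Big(1-\prod_{t_i\ne s_i}r_i\Big).$$
Since $r_i\le e^{-2q_i}$ and $4\epsilon\le1/2$, this implies
$$\sum_{t_i\ne s_i}q_i\le4\epsilon. \tag{7}$$
Let $\Pi$ project on the pairs $(s,t)$ that satisfy (7). The final state $\Phi$ has $\|\Pi\Phi\|^2\ge2/3$.

*Case 1: some $i\in L$ has $w_i>10^{-4}$.* Then $10\epsilon<q_i<10^4/N^2$. Take $J=\{i\}$ and $f=(-1)^{y_i}$, so that $\|\nabla f\|=2\sqrt{q_i}\le200/N$.

By (7), $t_i=s_i$ with some probability $\rho\ge2/3$. As $f$ flips $s_i$, its final expectation is at most $2\sqrt{\rho(1-\rho)}<0.95$. Its initial expectation is $1$. Lemma 6.1 gives $T\ge N/4000$.

*Case 2: every $i\in L$ has $w_i\le10^{-4}$.* We first find a heavy set of variables with almost equal bias. Discard those with $q_i=0$ or $r_i=0$. For each integer $k\ge1$, divide $[k-1,k)$ into $2^k$ equal cells. Place $i$ in the cell containing $N\log_{16}(1/r_i)$.

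If every cell of level $k$ had total weight $\sum w_i\le4^k/16$, we would have
$$\sum_{i\in L}r_i^Nw_i\le\sum_{k\ge1}16^{1-k}\,2^k\,\frac{4^k}{16}=1 .$$
So some cell has larger weight. Let $J$ be its set of variables, $k$ its level and $W=\sum_{i\in J}w_i$. Put $\theta=2^{-k}$, and let $r$ be any one of the $r_i$ with $i\in J$. Then
$$\theta\sqrt W>\frac14,\qquad\ln\frac1r\le\frac{3k}N,\qquad|r_i-r|\le\frac{3\theta}N\quad(i\in J). \tag{8}$$
Define
$$S(y)=\sum_{i\in J}w_i(-1)^{y_i},\qquad g(z)=\ln\max\Big(1,\frac z{\theta W}\Big),\qquad f=g\circ S .$$
Thus $0\le f\le f(0)=k\ln2$.

We now bound the change per call. We have
$$S(y\oplus x_J)-rS(y)=\sum_{i\in J}w_i(-1)^{y_i}\big((-1)^{x_i}-r_i\big)+\sum_{i\in J}w_i(-1)^{y_i}(r_i-r).$$
The first sum has independent centred terms, and its variance is at most $4\sum w_i^2q_i\le4W/N^2$. The second is at most $3\theta W/N$ in absolute value.

The function $g$ is $1/(\theta W)$-Lipschitz and satisfies $|g(rz)-g(z)|\le\ln(1/r)$. By (8),
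$$\|\nabla f\|\le\frac{3k}N+\frac2{N\theta\sqrt W}+\frac3N\le\frac{14k}N. \tag{9}$$

It remains to bound the final expectation. Let $\sigma_i$ be the operator that sets $s_i$ to $t_i$ when they differ, and annihilates the state when they agree. Then $S=A+A^\dagger$ with $A=\sum_{i\in J}w_i\sigma_i$. For a unit vector $\phi$ in the range of $\Pi$, Cauchy–Schwarz and (7) give
$$\|A\phi\|^2\le\Big(\sum_{i\in J}\frac{w_i^2}{q_i}\Big)\Big(\sum_{i\in J}q_i\|\sigma_i\phi\|^2\Big)\le\frac W{10^5\epsilon}\cdot4\epsilon .$$
Since $[A,A^\dagger]=\sum w_i^2[\sigma_i,\sigma_i^\dagger]$, we also have
$$\|A^\dagger\phi\|^2\le\|A\phi\|^2+\sum_{i\in J}w_i^2\le\|A\phi\|^2+10^{-4}W .$$
Hence $\|S\Pi\|\le\sqrt W/40$.

Let $\Pi'$ project on the values of $y$ with $S(y)\ge\theta W$. By (8), $\|\Pi'\Pi\|\le\|S\Pi\|/(\theta W)\le1/10$. Therefore
$$\|\Pi'\Phi\|^2\le\Big(\frac1{10}+\frac1{\sqrt3}\Big)^2<\frac12 .$$
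As $f$ vanishes outside the range of $\Pi'$, its final expectation is at most $(k\ln2)/2$. Lemma 6.1 and (9) give $T\ge N\ln2/28$. ∎

**Lower bound of Theorem 3.1.** Suppose first that every $p_i\le1/2$. If $N(D,10^5\epsilon)=1$, there is nothing to prove. Otherwise apply Lemma 6.2 with $N=N(D,10^5\epsilon)-1$.

For general $D$, let $D'$ be obtained by negating the variables outside $L$. It has the same $q_i$. Following an oracle for a parity under $D'$ with $\mathbf X$ gates on those variables gives an oracle for an affine function under $D$. Hence $T(\mathcal C_a,D,\epsilon)\ge T(\mathcal C_p,D',\epsilon)$. ∎

## 7 Learning under a Particular Family of Distributions

The experiments of [1] generate $D$ by applying to each qubit a rotation $\mathbf R_y(\theta_i)$ with a random angle in $[0,\pi]$. We take these angles to be independent and uniform. Then $p_i=\sin^2(\theta_i/2)$ has density $1/(\pi\sqrt{u(1-u)})$, and the density of $q_i$ is at most $1/\sqrt u$.

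**Theorem 7.1.** *Let $n$ exceed an absolute constant and let $0<\epsilon\le1/8$. With probability at least $0.98$ over the angles,*
$$T(\mathcal C_p,D,\epsilon)=\Theta\big(\min\{n,\ n^{2/3}\epsilon^{-1/6}\}\big).$$
*The upper bound is attained by a learner that does not know the angles.*

*Proof.* For the upper bound, let $\epsilon_0=10^{-4}\epsilon$. Then
$$\mathbb E\sum_i\frac{q_i}{\epsilon_0+q_i^2N^2}\le n\int_0^\infty\frac{\sqrt u\,du}{\epsilon_0+u^2N^2}=\frac\pi{\sqrt2}\,n\,\epsilon_0^{-1/4}N^{-3/2}.$$
This is at most $1/100$ for some $N=O(n^{2/3}\epsilon^{-1/6})$. By Markov's inequality, $N(D,\epsilon_0)\le N$ with probability at least $0.99$.

Similarly, $\mathbb E\sum_i\min\big(1,1/(q_iN^2)\big)\le4n/N$. If this sum is below $1$, no term is truncated and (1) holds. So $N(D,\epsilon_0)\le400n$ with probability at least $0.99$. Apply Theorem 3.2 with the smaller of the two budgets.

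For the lower bound, monotonicity in $\epsilon$ lets us assume $\epsilon\ge n^{-2}$. For a small absolute constant $\kappa$, put
$$N=\lfloor\kappa n^{2/3}\epsilon^{-1/6}\rfloor\ge1,\qquad u=\frac{\sqrt\epsilon}N\ge\frac{(\epsilon/n)^{2/3}}\kappa .$$
A variable with $p_i\in[u/4,u]$ lies in $L$ and has $r_i^N\ge1-2\sqrt\epsilon\ge1/4$. It therefore contributes at least $u/(2\cdot10^6\epsilon)$ to the sum in Lemma 6.2.

The number of such variables is binomial, with mean at least $n\sqrt u/\pi\ge1/(\pi\sqrt\kappa)$. For small $\kappa$, Chebyshev's inequality shows that it is at least half its mean with probability at least $0.99$. The sum is then at least
$$\frac{nu^{3/2}}{4\pi\cdot10^6\epsilon}\ge\frac{\kappa^{-3/2}}{4\pi\cdot10^6}>1,$$
and Lemma 6.2 applies. ∎

So on these distributions the total number of calls cannot be independent of $n$, nor polylogarithmic in $n$ and $1/\epsilon$.

The black-box convention is needed here. The circuit simulated in [1] has the special form $O_s(U_D\otimes\mathbf I)$. A learner promised this form can apply $U_D^{-1}$ by calling the inverse with label $|+\rangle$, and can then run Bernstein–Vazirani with a second call. The algorithm of [1] does not exploit this form, and the next bound holds for every implementation of the oracle.

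A *shot* of that algorithm chooses a hypothesis $h$ and an integer $m\ge0$. It prepares an example, writes $c(x)\oplus h(x)$ on the label, and rotates a second ancilla controlled by the label. It then applies $m$ rounds of amplitude amplification towards the ancilla value $11$, and measures every qubit in the computational basis. A shot costs $2m+1$ calls.

**Proposition 7.2.** *Let $D$ be a product distribution with $n'$ variables satisfying $q_i>1/4$. Suppose that a learner accesses the oracle only through adaptively chosen shots. If it learns every parity to error $1/8$ within $T$ calls with probability at least $2/3$, then $T\ge(n'-1)/2$.*

*Proof.* Amplification multiplies each amplitude by at most $2m+1$ in absolute value. An outcome $(x,a_0,a_1)$ therefore has probability at most
$$(2m+1)^2D(x)\le4^{2m+1}\,\frac{D(x)}4 .$$
Compare this with a reference experiment in which every shot returns $x\sim D$ and two uniform bits. A transcript costing at most $T$ calls is at most $4^T$ times as likely as in the reference experiment, which does not depend on $s$.

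Two parities within $1/8$ of the same hypothesis have the same coefficient on every variable with $q_i>1/4$. So any fixed hypothesis succeeds for at most a fraction $2^{-n'}$ of the targets. Averaging over $s$ gives $2/3\le4^T2^{-n'}$. ∎

For random angles, $n'$ is binomial with mean $n/3$. At any fixed accuracy $\epsilon\le1/8$, the scheme of [1] therefore typically needs $\Omega(n)$ calls, whatever its schedule and update rule, while the optimum is $\Theta(n^{2/3})$.

## 8 Conclusion

Condition (1) gives the number of black-box calls needed to learn affine functions under each product distribution, at constant confidence and up to constant factors in the count and in the accuracy. Given a sufficient budget, not knowing the distribution costs at most $O(\log n)$ additional calls. For parities under the random rotations of [1], the typical cost is $\Theta(\min\{n,n^{2/3}\epsilon^{-1/6}\})$.

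We have not bounded the gate complexity of the unitary in Lemma 4.1, and we have not determined the optimal dependence on $\delta$. A further question is whether a formula like (1) exists for networks whose gates have two or more controls.
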